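# Approximation Schemes for Multi-Echelon, Multi-Item Inventory Control with Correlated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider periodic-review supply networks in which an item may be assembled from several inputs and may itself be an input to several other items. One-warehouse multi-retailer systems and assemble-to-order systems are special cases. Demands are backlogged and may be arbitrarily correlated across products and over time. Lead times may be random, provided that orders do not cross. Costs are linear, orders may be fractional, and the randomness is accessed through a conditional simulator.

For every fixed number $d$ of echelons we give a quasi-polynomial approximation scheme. Let $n$ bound the number of items, the horizon, the numerical values of the data and the demands, and $1/\epsilon$. If backlogging a product costs at least as much as holding it, the expected cost of our policy is at most $1+\epsilon$ times the optimum, plus $1/n$. The running time is $\exp(O(\epsilon^{-2}\log^{4d^2+2d}n))$. To our knowledge, this is the first near-optimality guarantee for distribution or assemble-to-order systems with general demand correlation whose running time is not exponential in the horizon.

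We also prove two limitations. A policy that uses only demand forecasts has no constant guarantee in a distribution system. If orders may cross and lead times are correlated, then even for a single item, a finite guarantee over $T$ periods requires $2^{\Omega(T^{1/3})}$ calls to the simulator.

## 1 Introduction

In this paper we study how to control a supply network when demands are correlated and forecasts evolve over time. For a single item at a single location, Levi, Pál, Roundy and Shmoys [12] showed that the dual-balancing policy has at most twice the optimal expected cost under any demand process. Their result also covers random lead times, as long as orders do not cross. They closed with two challenges. One was to extend such guarantees to multi-echelon and multi-item models. The other was to understand rigorously how hard these models are.

Levi, Roundy, Truong and Wang [13] met the first challenge for serial and assembly systems. In those systems every unit of stock has one possible destination, so it can be matched to a unit of demand in advance. This is no longer so once a warehouse serves several retailers or a component enters several products. The policy must then decide who receives scarce stock, and how much to hold back for a need that may appear later. The difficulty was already noted by Clark and Scarf [5].

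There is a large literature on these shared-stock systems. It includes approximations that relax the allocation decision [8], asymptotically optimal policies for assemble-to-order systems [15], and worst-case guarantees for particular models and policy classes [4, 6, 9]. We know of no worst-case guarantee in this literature that allows arbitrary correlation over time.

General methods for multistage stochastic programs do allow it. Sampling a scenario tree takes time exponential in the number of stages [18]. Chen and Goldberg [3] avoided this for optimal stopping by using nested simulation of bounded depth. Cetin, Chen and Goldberg [2] and Zhang and Jaillet [19] execute first-order methods in a similar way, and we use their method of execution. Its cost is exponential in the number of iterations. For standard first-order methods, that number is polynomial in the ratio of a Lipschitz constant to the permitted error. In a supply network this ratio grows with the backlogging penalty and with the horizon, since a misplaced unit may stay misplaced until the end. Our task is therefore to make the number of iterations polylogarithmic in all of these quantities.

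Our approach rests on three ideas.

*Budget cost accounting.* We give each scenario budgets for its stock and for its back orders. The cost of repairing a choice of budgets is then the value of a layered system of penalties, which we call a *hinge system*. It has two layers per echelon, whatever the horizon and the lead times.

*Splitting a shortage.* A violated supply constraint can be repaired by ordering more upstream or by shipping less to any of several destinations. We learn how to divide the violation among these parties by multiplicative weights [1]. Once it is divided, the top layer separates from the rest and we can recurse. Combined with a doubling of prices, this gives a polylogarithmic approximation together with a dual certificate.

*Adjusting budgets.* The certificate is a bounded gradient for the budgets. Exponentiated gradient descent [11] then turns the polylogarithmic factor into $1+\epsilon$. Boosting a crude approximation through its dual is an idea from network flow algorithms, due to Sherman [16] and developed by Zuzic [20].

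The resulting scheme (Theorem 5.2) applies to any acyclic network with a fixed number of echelons, with no restriction on the number of items. It is a complexity result rather than a practical policy. Its running time is quasi-polynomial in the numerical values of the data, and its guarantee has an additive term $1/n$. We do not obtain polynomial time.

We also contribute to the second challenge of [12]. We show that in a distribution system, forecasts alone cannot give a constant guarantee. We then show that the no-crossing assumption, shared by [12] and by our scheme, cannot be dropped in the simulator model. Crossing is known to change the behavior of good policies even for independent lead times [17]. With correlated lead times, we show that it rules out every efficient approximation.

Section 2 formulates the model and describes nested simulation. Section 3 introduces the cost accounting. Section 4 solves hinge systems within a polylogarithmic factor, and Section 5 derives the approximation scheme. Section 6 presents the two lower bounds, and Section 7 lists open questions.

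## 2 The Multi-Echelon Stochastic Inventory Control Problem

There is a finite set of items and a horizon of $T$ periods. Ordering one unit of item $k$ consumes $a_{jk}$ units of item $j$, where $a_{jk}$ is a nonnegative integer. If $a_{jk}>0$, we call $j$ an *input* of $k$. This relation is acyclic, and every path contains at most $d$ items.

An item with no inputs is bought from an outside supplier. An item that is not an input to anything is a *product*, and only products face demand. We use $i$ for products and $j,k$ for general items. Let $A_{ji}$ be the number of units of $j$ contained in one unit of $i$, with $A_{ii}=1$. The same good at two locations counts as two items. Thus one-warehouse multi-retailer systems and assemble-to-order systems both have $d=2$.

At the beginning of period $t$ we observe an information set $f_t$. It contains the past demands and possibly other signals. We call $f_{T+1}$ the *scenario*. Its distribution is arbitrary, but does not depend on the policy. A *simulator* takes any possible $f_t$ and returns an independent scenario drawn from the conditional distribution given $f_t$.

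The *size* $n\ge2$ is any upper bound on the number of items, on $T$, on the coefficients $a_{jk}$, on the demands, and on the cost rates introduced below. We regard $d$ as a constant. We count simulator calls and arithmetic operations on real numbers.

### 2.1 System Dynamics

The system starts empty. Let $Y_{j,t}$ be the total quantity of item $j$ ordered in periods $1,\dots,t$. It is nondecreasing in $t$, with $Y_{j,0}=0$, and may be fractional.

Lead times are described by random indices $\sigma_j(t)\in\{0,\dots,t\}$, which are nondecreasing in $t$ and determined by $f_t$. The orders of item $j$ that have arrived by period $t$ are those placed in periods up to $\sigma_j(t)$. Thus orders do not cross. A fixed lead time $L_j$ corresponds to $\sigma_j(t)=(t-L_j)^+$.

The cumulative arrivals are $S_{j,t}:=Y_{j,\sigma_j(t)}$. A policy is *feasible* if its orders in period $t$ use only $f_t$ and independent randomness, and if
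$$\sum_k a_{jk}Y_{k,t}\le S_{j,t}\qquad\text{for all } j,t .$$

Let $C_{i,t}$ be the cumulative demand for product $i$, and put $C_{j,t}:=\sum_iA_{ji}C_{i,t}$. The back orders are $B_{i,t}:=(C_{i,t}-S_{i,t})^+$. The *echelon stock* of item $j$ is
$$I_{j,t}:=S_{j,t}-C_{j,t}+\sum_iA_{ji}B_{i,t}\ \ge0 .$$
It counts the units of $j$ that have arrived and have not yet reached a customer, including those in transit downstream.

We pay an echelon holding rate $h_{j,t}\ge0$ and a backlogging penalty $p_{i,t}\ge0$. The full holding rate of product $i$ is $H_{i,t}:=\sum_jA_{ji}h_{j,t}$. The cost of a policy is
$$\mathcal C(Y):=\sum_{j,t}h_{j,t}I_{j,t}+\sum_{i,t}p_{i,t}B_{i,t}
=\sum_{j,t}h_{j,t}(S_{j,t}-C_{j,t})+\sum_{i,t}(p_{i,t}+H_{i,t})B_{i,t}. \tag{1}$$

Let $opt$ be the infimum of $E[\mathcal C(Y)]$ over feasible policies. Truncating each $Y_{j,t}$ at $nT\sum_iA_{ji}$ preserves feasibility and does not increase the cost. Hence it suffices to compete with policies whose values are at most $n^{O(1)}$.

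### 2.2 Nested Simulation

We describe our algorithms as *schemes*. A scheme of *depth* $q$ has $q$ rounds. In each round it names a list of random variables. Each of them is a function of the scenario and of the estimates obtained in earlier rounds, in any period. For each named variable $Z$ and each period $t$, the scheme obtains a $\mathcal G_t$-measurable estimate $\hat Z_t$. Here $\mathcal G_t$ is generated by $f_t$ and by the independent random bits assigned to periods $1,\dots,t$.

The estimates are *$\zeta$-accurate* if $|\hat Z_t-E[Z\mid\mathcal G_t]|\le\zeta$ always holds. Most quantities in a scheme depend on the future. Only the decisions must be *adapted*, that is, computed from the information and estimates available in their own period.

**Lemma 2.1** *Let $M\ge\max\{2,T,1/\zeta\}$. Suppose that each round of a scheme of depth $q$ names at most $M$ variables, each bounded by $M$ in absolute value and computable in $M$ operations. Then the scheme can be executed on-line with $(qM)^{O(q)}$ operations and simulator calls. With probability at least $1-1/M$, the estimates coincide with a $\zeta$-accurate family.*

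**Proof :** Define a procedure $\mathrm{Est}(r,t)$. Its input is $f_t$ and the estimates of rounds $1,\dots,r-1$ in periods $1,\dots,t$. It repeats the following experiment $k$ times and returns the average outcome. Draw a scenario given $f_t$. Along it, for $t'=t+1,\dots,T$ and $r'=1,\dots,r-1$, call $\mathrm{Est}(r',t')$ with fresh random bits. Then evaluate the variables of round $r$.

In the actual period $t$ we call $\mathrm{Est}(1,t),\dots,\mathrm{Est}(q,t)$. In total there are at most $T(2+kT)^q$ calls of the procedure.

Consider an idealized execution in which every estimate that is wrong by more than $\zeta$, at any level of the recursion, is replaced by the exact conditional expectation. Its estimates are $\zeta$-accurate. In this execution, given the input of a call, its $k$ experiments are independent and have the conditional law of the named variables given $\mathcal G_t$. By Hoeffding's inequality, a call makes a replacement with probability at most $2M\exp(-k/(2M^4))$.

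For a suitable $k=O(q^2M^5)$, a union bound shows that with probability at least $1-1/M$ no replacement occurs. In that case the two executions agree. ■

From now until the proof of Theorem 5.2, we assume that estimates are $\zeta$-accurate. We take $1/\zeta$ to be an integer and put $\Lambda:=\lceil\log_2(1/\zeta)\rceil$.

## 3 Budget Cost Accounting

In this section we replace the constraints of the network by penalties of a special form.

### 3.1 Hinge Systems

A *hinge system* has real variables $x_u$. Each variable has a period $t(u)$ in which it must be chosen, and a *layer* in $\{1,\dots,m\}$. The system also has *terms* $e$, each consisting of a weight $c_e\ge0$ and an affine function
$$\ell_e(x)=b_e+\sum_ug_{eu}x_u .$$
The coefficients $g_{eu}$ are deterministic integers. The weights $c_e$ and offsets $b_e$ may depend on the scenario and on earlier estimates. Every term is of one of two kinds.

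- A *simple term* involves exactly one variable.
- A *link* has one variable with coefficient $-1$, its *head*. Its other variables, the *tails*, have positive coefficients and lie in strictly lower layers than the head.

The cost of an adapted $x$ is
$$F(x):=E\Big[\sum_ec_e\,\ell_e(x)^+\Big].$$

The *size* $M\ge2$ of the system bounds the number of variables, the number of terms, and all of $|g_{eu}|$, $|b_e|$ and $c_e$. We write $\mathsf{err}$ for any quantity of absolute value at most $M^{O(1)}\zeta$. The hidden constants depend only on $m$. We assume that $1/\zeta$ exceeds a sufficiently large constant power of $M$.

A *certificate* is a family of random variables $\phi_e\in[0,c_e]$ such that
$$E\Big[\sum_eg_{eu}\phi_e\ \Big|\ \mathcal G_{t(u)}\Big]=\mathsf{err}\qquad\text{for every }u .$$
Its *value* is $V(\phi):=E[\sum_e\phi_eb_e]$. Conditioning on $\mathcal G_{t(u)}$ for each variable shows that every adapted $x$ bounded by $M^{O(1)}$ satisfies
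$$E\Big[\sum_e\phi_e\ell_e(x)\Big]=V(\phi)+\mathsf{err}. \tag{2}$$

A scheme *solves the system with factor $\alpha$* if it produces an adapted $x$, bounded by $M^{O(1)}$, and a certificate $\phi$ with
$$F(x)\le\alpha\,(V(\phi)+\mathsf{err}).$$

### 3.2 The Hinge System of a Network

Fix a *reference plan* $C^\circ_{j,t}\in[0,n^{O(1)}]$. It may be any function of the scenario computable in $n^{O(1)}$ operations. The main example is $C^\circ=C$.

A choice of *budgets* $s$ consists of nonnegative random variables $s^+_{j,t}$, $s^-_{j,t}$ and $s^B_{i,t}$. They need not be adapted. They express the intention that $S_{j,t}\le C^\circ_{j,t}+s^+_{j,t}-s^-_{j,t}$ and $B_{i,t}\le s^B_{i,t}$. By (1), the corresponding cost is
$$\beta(s):=\sum_{j,t}h_{j,t}\big(C^\circ_{j,t}-C_{j,t}+s^+_{j,t}-s^-_{j,t}\big)+\sum_{i,t}(p_{i,t}+H_{i,t})\,s^B_{i,t}.$$

The hinge system $\mathcal H(s)$ has variables $x_{j,t}$ and $\bar x_{j,t}$ for $0\le t\le T$. They are chosen in period $\max\{t,1\}$, and serve as lower and upper estimates of $Y_{j,t}$. The *budget terms* are
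$$\begin{aligned}
&\bar x_{j,\sigma_j(t)}-C^\circ_{j,t}-s^+_{j,t}+s^-_{j,t} &&\text{with weight } h_{j,t},\\
&C_{i,t}-x_{i,\sigma_i(t)}-s^B_{i,t} &&\text{with weight } p_{i,t}+H_{i,t}.
\end{aligned}$$
The *structural terms* are
$$x_{j,0},\qquad -\bar x_{j,t},\qquad x_{j,\tau}-\bar x_{j,t}\ \ (\tau\le t),\qquad \sum_ka_{jk}\bar x_{k,t}-x_{j,\sigma_j(t)},$$
where the last is present for $t\ge1$ when $j$ is not a product. They all have weight
$$P:=d(n^2+2)\Big(\sum_{j,t}h_{j,t}+\sum_{i,t}(p_{i,t}+H_{i,t})\Big).$$
A term containing $\sigma_j(t)$ stands for one term for each possible value of this index. Only the term for the realized value has nonzero weight.

Suppose that the longest path from $j$ to a product contains $r$ items. We place $x_{j,t}$ in layer $2r-1$ and $\bar x_{j,t}$ in layer $2r$. This makes $\mathcal H(s)$ a hinge system with $2d$ layers. Imposing $x_{j,\tau}\le\bar x_{j,t}$ for all pairs $\tau\le t$ is what keeps the number of layers independent of $T$.

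Any adapted solution yields a feasible policy, as follows. Put $X_{j,t}:=\max\{0,x_{j,1},\dots,x_{j,t}\}$ and $X_{j,0}:=0$. In period $t$, go through the items, taking inputs before the items that use them. Raise $Y_{k,t}$ from $Y_{k,t-1}$ toward $X_{k,t}$ as far as the available inputs permit. Call this policy $Y(x)$.

**Lemma 3.1** *For all budgets $s$ and every adapted solution $x$ of $\mathcal H(s)$, we have $E[\mathcal C(Y(x))]\le E[\beta(s)]+F(x)$.*

**Proof :** Fix a realization. Let $\Delta$ be the largest positive part of a realized structural term, and put $\Delta':=(n^2+2)\Delta$. Then
$$x_{j,t}-\Delta\le X_{j,t}\le\bar x_{j,t}+\Delta,\qquad \sum_ka_{jk}X_{k,t}\le X_{j,\sigma_j(t)}+\Delta' .$$

We always have $Y\le X$, with equality for items that have no inputs. If $Y_{k,t}<X_{k,t}$, then some input $j$ of $k$ is exhausted in period $t$. Since $a_{jk}\ge1$,
$$X_{k,t}-Y_{k,t}\le\sum_{k'}a_{jk'}(X_{k',t}-Y_{k',t})\le\Delta'+X_{j,\sigma_j(t)}-Y_{j,\sigma_j(t)}.$$
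By induction along the network, $X-Y\le(d-1)\Delta'$. Therefore
$$S_{j,t}\le\bar x_{j,\sigma_j(t)}+\Delta,\qquad S_{i,t}\ge x_{i,\sigma_i(t)}-d\Delta' .$$

Substituting in (1), the cost is at most $\beta(s)$, plus the weighted positive parts of the budget terms, plus $P\Delta$. ■

## 4 The Splitting Algorithm

In this section we solve every hinge system with $m$ layers with factor
$$\alpha_m:=(2\Lambda+1)^{m-1}.$$
The construction is by induction on $m$.

### 4.1 A Single Layer

With one layer there are no links, and each variable faces a newsvendor problem.

**Lemma 4.1** *A scheme of depth one solves every one-layer hinge system with factor $1$.*

**Proof :** Consider a variable $u$ and the terms containing it. For each point $z$ of the grid with spacing $\zeta$ in $[-M-1,M+1]$, estimate the slope
$$E\Big[\sum_ec_eg_{eu}\,1(\ell_e(z)>0)\ \Big|\ \mathcal G_{t(u)}\Big].$$
The slope is nonpositive at the left end and nonnegative at the right end. Truncate these two estimates so that they have the same signs. Then there are adjacent grid points $z,z'$ and a number $\theta\in[0,1]$ such that the two estimates, combined with weights $\theta$ and $1-\theta$, give zero. Set
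$$x_u:=z,\qquad \phi_e:=c_e\big[\theta\,1(\ell_e(z)>0)+(1-\theta)\,1(\ell_e(z')>0)\big].$$

By accuracy, $\phi$ is a certificate. If the two indicators agree, then $c_e\ell_e(z)^+=\phi_e\ell_e(z)$. Otherwise $|\ell_e(z)|\le M\zeta$. Hence $F(x)\le E[\sum_e\phi_e\ell_e(x)]+\mathsf{err}$, and (2) completes the proof. ■

### 4.2 The Algorithm

Let $m\ge2$ and $\alpha:=\alpha_{m-1}$. Call the variables of layer $m$ *top variables*. Let $\mathcal T$ be the set of links whose head is a top variable, and let $\mathcal O$ be the set of all other terms. In $\mathcal O$, top variables occur only in simple terms, so they can be moved to layer 1. Thus $\mathcal O$, with any further simple terms, is a system with $m-1$ layers.

To keep numbers small, we use the following operation. Put
$$U_1:=M,\qquad U_{\lambda+1}:=M+M^2U_\lambda,\qquad W_\lambda:=(m+1-\lambda)(M+M^2U_m).$$
To *clip* a vector is to project each variable of layer $\lambda$ onto $[-W_\lambda,U_\lambda]$.

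The algorithm has phases $k=0,1,\dots,2\Lambda$. In phase $k$, a link $e\in\mathcal T$ has the *price*
$$\pi^k_e:=\min\{c_e,2^k\zeta\}.$$
In the last phase every price equals the true weight.

In phase 0, solve $\mathcal O$ recursively. Let $x^0$ be the clipped solution. Let $\phi^0$ be the certificate, extended by zero on $\mathcal T$.

In phase $k\ge1$, write $x:=x^{k-1}$, and let $v_e:=\ell_e(x)^+$ be the current violation of term $e$. The phase has three steps.

**Step 1: split.** Each $e\in\mathcal T$ has *shares* $z_{eu}$, one for each of its variables. They sum to one and are initially equal. Repeat the following $R:=\lceil16\alpha^2\Lambda\rceil$ times. Form the *split system* in new variables $x'$. It has

- for each $e\in\mathcal O$, the term $\ell_e(x')-v_e$, with weight $c_e$;
- for each $e\in\mathcal T$ and each variable $u$ of $e$, the simple term $z_{eu}v_e+g_{eu}(x'_u-x_u)$, with weight $\pi^k_e\,1(v_e>0)$.

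Solve it recursively, and let $\psi_e$ and $\psi_{eu}$ be the components of the certificate. Multiply each share $z_{eu}$ by $1-\psi_{eu}/(4\alpha\pi^k_e)$, reading $0/0$ as zero, and renormalize. In this way, a variable that finds its share expensive receives less of it.

Let $\tilde x$ and $\tilde\psi$ be the averages of the $R$ solutions and of the $R$ certificates.

**Step 2: commit.** Take $\max\{x_u,\tilde x_u\}$ for each top variable and $\min\{x_u,\tilde x_u\}$ for every other variable. Clip the result to obtain $x^k$.

**Step 3: trim.** Start from $\phi_e:=\tilde\psi_e$ on $\mathcal O$ and $\phi_e:=\min_u\tilde\psi_{eu}$ on $\mathcal T$. The *own terms* of a top variable are those in which its coefficient is positive. The own terms of any other variable are those in which its coefficient is negative.

Go through the layers from $m$ down to 1. For each variable $u$, estimate
$$P_u:=E\Big[\sum_{e\text{ own}}|g_{eu}|\phi_e\ \Big|\ \mathcal G_{t(u)}\Big],\qquad Q_u:=E\Big[\sum_{e\text{ not own}}|g_{eu}|\phi_e\ \Big|\ \mathcal G_{t(u)}\Big],$$
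and replace negative estimates by zero. If $\hat P_u>\hat Q_u$, multiply $\phi_e$ by $\hat Q_u/\hat P_u$ for all own terms of $u$. Call the final result $\phi^k$.

The output is $x^{2\Lambda}$, together with the average of $\phi^0,\dots,\phi^{2\Lambda}$. Every $x^k$ is adapted and bounded by $M^{O(1)}$. Hence all split systems have size $M^{O(1)}$.

### 4.3 Analysis

We first check that clipping is harmless and that trimming produces a certificate.

**Lemma 4.2** *Clipping does not increase $\ell_e(x)^+$ for any term $e$.*

**Proof :** A simple term vanishes at a point of $[-M,M]$, and clipping moves its variable toward that point without passing it.

Consider a link whose head is in layer $\lambda$. If the head is lowered to $U_\lambda$, the new value of the link is at most $M+M^2U_{\lambda-1}-U_\lambda=0$. If some tail is raised to its lower bound, the new value is at most $M+M^2U_m-W_{\lambda-1}+W_\lambda=0$. In the remaining case the head does not decrease and no tail increases. ■

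**Lemma 4.3** *For $k\ge1$, $\phi^k$ is a certificate of the original system. Moreover, $\phi^k_e\le\tilde\psi_e$ on $\mathcal O$, and $\phi^k_e=\min_u\tilde\psi_{eu}$ on $\mathcal T$.*

**Proof :** Each term is an own term of at most one variable, and no link of $\mathcal T$ is an own term. This gives the second statement, and also $0\le\phi^k_e\le c_e$.

The split systems all have the same coefficients and weights, so $\tilde\psi$ is a certificate for them. Fix a variable $u$. If $P_u$ and $Q_u$ are computed from $\tilde\psi$, using $\tilde\psi_{eu}$ for $e\in\mathcal T$, they are equal up to $\mathsf{err}$.

When $u$ is reached in Step 3, its own terms are unchanged and its other terms have only decreased. Thus $Q_u\le P_u+\mathsf{err}$. After the scaling, the contribution of the own terms is within $\zeta$ of $\min\{\hat P_u,\hat Q_u\}$, which equals $Q_u+\mathsf{err}$.

Finally, the own terms of a variable involve only that variable and strictly lower layers. So no later scaling changes a term containing $u$. ■

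Next we measure progress by the potential
$$\Psi_k:=E\Big[\sum_{e\in\mathcal O}c_e\,\ell_e(x^k)^++\sum_{e\in\mathcal T}\pi^k_e\,\ell_e(x^k)^+\Big].$$
Doubling the prices could double the second sum. The main point of the next lemma is that splitting removes enough violation to compensate.

**Lemma 4.4** *For each $k\ge1$, we have $\Psi_k\le\Psi_{k-1}+\alpha\,(V(\phi^k)+\mathsf{err})$.*

**Proof :** Let $\bar V$ be the average value of the $R$ certificates found in Step 1. We bound $\Psi_k$ in terms of $\bar V$, and then bound $\bar V$ in terms of $V(\phi^k)$.

Define the convex function
$$G(x'):=E\Big[\sum_{e\in\mathcal O}c_e(\ell_e(x')-v_e)^++\sum_{e\in\mathcal T}\pi^k_e\,1(v_e>0)\,\ell_e(x')^+\Big].$$
If $e\in\mathcal T$ and $v_e>0$, the simple terms that replace $e$ sum to $\ell_e(x')$. Therefore the cost of every split system is at least $G$. By convexity and the induction hypothesis,
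$$G(\tilde x)\le\alpha(\bar V+\mathsf{err}).$$

Let $\hat x$ be the vector of Step 2 before clipping. For $e\in\mathcal O$ we have
$$\ell_e(\hat x)\le\max\{\ell_e(x),\ell_e(\tilde x)\}.$$
This is clear for a simple term. A link of $\mathcal O$ has no top variable, so we may compare with whichever of $x$ and $\tilde x$ is smaller at its head. It follows that $\ell_e(\hat x)^+\le v_e+(\ell_e(\tilde x)-v_e)^+$.

For $e\in\mathcal T$, Step 2 takes the larger head and the smaller tails. Hence
$$\ell_e(\hat x)\le\min\{\ell_e(x),\ell_e(\tilde x)\}.$$
Together with Lemma 4.2, these bounds give
$$\Psi_k\le E\Big[\sum_{e\in\mathcal O}c_ev_e\Big]+\alpha(\bar V+\mathsf{err}). \tag{3}$$

To bound $\bar V$, apply (2) to each split system at the adapted point $x'=x$. Using a superscript $r$ for the repetition, we obtain
$$\bar V=E\Big[\sum_{e\in\mathcal O}\tilde\psi_e(\ell_e(x)-v_e)+\sum_{e\in\mathcal T}v_e\,\frac1R\sum_{r=1}^R\sum_uz^r_{eu}\psi^r_{eu}\Big]+\mathsf{err}.$$

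We use the standard guarantee for multiplicative weights [1, Theorem 2.1]. For at most $M$ alternatives, losses in $[0,1]$ and a step size $\eta\le1/2$, the average loss over $R$ rounds exceeds that of the best alternative by at most $\eta+\ln M/(\eta R)$. Here $\eta=1/(4\alpha)$, so the excess is at most $1/(2\alpha)$. Thus, in every realization,
$$\frac1R\sum_r\sum_uz^r_{eu}\psi^r_{eu}\le\phi^k_e+\frac{\pi^k_e}{2\alpha}\le\phi^k_e+\frac{\pi^{k-1}_e}{\alpha}.$$

On $\mathcal T$ we have $\phi^k_ev_e=\phi^k_e\ell_e(x)$, because $\phi^k_e=0$ when $v_e=0$. On $\mathcal O$ we have $\ell_e(x)-v_e\le0$, so Lemma 4.3 gives
$$\tilde\psi_e(\ell_e(x)-v_e)\le\phi^k_e(\ell_e(x)-v_e)\le\phi^k_e\ell_e(x).$$
Applying (2) to $\phi^k$, we conclude that
$$\bar V\le V(\phi^k)+\frac1\alpha E\Big[\sum_{e\in\mathcal T}\pi^{k-1}_ev_e\Big]+\mathsf{err}.$$
Substituting this in (3) proves the lemma. ■

Lemmas 4.1–4.4 give the following theorem.

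**Theorem 4.5** *For fixed $m$, a scheme of depth $O(\Lambda^{m(m-1)})$ solves every hinge system with $m$ layers with factor $\alpha_m$.*

**Proof :** Since $\pi^0_e\le\zeta$, the induction hypothesis and Lemma 4.2 give $\Psi_0\le\alpha(V(\phi^0)+\mathsf{err})$. Summing Lemma 4.4 over the phases,
$$F(x^{2\Lambda})=\Psi_{2\Lambda}\le\alpha\sum_{k=0}^{2\Lambda}\big(V(\phi^k)+\mathsf{err}\big)=\alpha_m\,(V(\phi)+\mathsf{err}),$$
where $\phi$ is the average certificate.

The depth satisfies $q_1=1$ and $q_m\le(2\Lambda+1)(Rq_{m-1}+m)=O(\Lambda^{2m-2})\,q_{m-1}$. This gives the stated bound. ■

## 5 The Budget-Adjusting Policy

We now remove the polylogarithmic factor. We keep $\beta(s)$ in the objective exactly, and use Theorem 4.5 only for the cost of violating the budgets. An optimal policy violates none of its own budgets. Overcharging violations by a large factor therefore costs it nothing.

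### 5.1 The Algorithm

Let $\epsilon\in(0,1)$, and put
$$\alpha:=\alpha_{2d},\qquad \eta:=\frac{\epsilon}{2\alpha},\qquad R:=\Big\lceil\frac{8\alpha^2\Lambda}{\epsilon^2}\Big\rceil .$$
Let $\bar s=n^{O(1)}$ be an upper bound on $C$, on $C^\circ$, and on the truncated policies of Section 2.1. Start with every budget equal to $\zeta$. For $r=1,\dots,R$, perform the following steps.

1. Solve $\mathcal H(s^r)$ by Theorem 4.5, and put $Y^r:=Y(x^r)$. Let $\phi_{j,t}$ and $\phi^B_{i,t}$ be the components of the certificate on the realized budget terms.

2. Assign each budget a *rate* $w$ and a *gradient* $\gamma$:

   | Budget | Rate $w$ | Gradient $\gamma$ |
   |---|---|---|
   | $s^+_{j,t}$ | $h_{j,t}$ | $h_{j,t}-\alpha\phi_{j,t}$ |
   | $s^-_{j,t}$ | $h_{j,t}$ | $\alpha\phi_{j,t}-h_{j,t}$ |
   | $s^B_{i,t}$ | $p_{i,t}+H_{i,t}$ | $p_{i,t}+H_{i,t}-\alpha\phi^B_{i,t}$ |

3. Replace each budget $s$ by $\min\{\bar s,\ s\,(1-\eta\gamma/(\alpha w))\}$, reading $0/0$ as zero.

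A certificate never exceeds the weight of its term, so $|\gamma|\le\alpha w$. All the systems $\mathcal H(s^r)$ have size $n^{O(1)}$.

The *budget-adjusting policy* is $Y^{BA}:=\frac1R\sum_rY^r$. It is feasible, since the constraints are linear.

### 5.2 Analysis

**Lemma 5.1** *Let $Y^*$ be a truncated feasible policy, with arrivals $S^*$ and back orders $B^*$. Then*
$$E[\mathcal C(Y^{BA})]\le E[\mathcal C(Y^*)]+\epsilon\,E\Big[\sum_{j,t}h_{j,t}|S^*_{j,t}-C^\circ_{j,t}|+\sum_{i,t}(p_{i,t}+H_{i,t})B^*_{i,t}\Big]+\alpha\,n^{O(1)}\zeta .$$

**Proof :** Define budgets $s^*$ by
$$s^{*+}:=(S^*-C^\circ)^+,\qquad s^{*-}:=(C^\circ-S^*)^+,\qquad s^{*B}:=B^* .$$
Then $\beta(s^*)=\mathcal C(Y^*)$, and the expression in brackets in the lemma is $\sum ws^*$, summed over all budgets.

By Lemma 3.1 and Theorem 4.5,
$$E[\mathcal C(Y^r)]\le E[\beta(s^r)]+\alpha\,(V(\phi^r)+\mathsf{err}).$$
Evaluate $V(\phi^r)$ by (2) at the point $x=\bar x=Y^*$. There every realized structural term is nonpositive. The first budget term equals $(s^{*+}-s^{r+})-(s^{*-}-s^{r-})$, and the second is at most $s^{*B}-s^{rB}$. Collecting coefficients,
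$$E[\mathcal C(Y^r)]-E[\mathcal C(Y^*)]\le E\Big[\sum\gamma^r(s^r-s^*)\Big]+\alpha\cdot\mathsf{err}. \tag{4}$$

Now fix a realization and one budget with $w>0$. Put $g^r:=\gamma^r/(\alpha w)\in[-1,1]$, and define
$$\delta(s):=s^*\ln(s^*/s)-s^*+s\ \ge0 .$$
This function is nondecreasing for $s\ge s^*$, so truncation at $\bar s$ does not increase it. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,
$$\delta(s^{r+1})-\delta(s^r)\le-\eta g^r(s^r-s^*)+\eta^2s^* .$$
Also $\delta(s^1)\le2\Lambda s^*+\zeta$, because $s^1=\zeta$ and $s^*\le1/\zeta$. Summing over $r$,
$$\frac1R\sum_r\gamma^r(s^r-s^*)\le\alpha w\Big(\frac{2\Lambda s^*+\zeta}{\eta R}+\eta s^*\Big)\le\epsilon\,ws^*+w\zeta .$$

Average (4) over $r$ and use the convexity of $\mathcal C$. This proves the lemma. ■

We can now state the main result.

**Theorem 5.2** *Fix $d$, and let $\epsilon\in(0,1)$. Consider a network with at most $d$ echelons and size $n\ge1/\epsilon$, in which orders do not cross and $p_{i,t}\ge H_{i,t}$ for all $i,t$. For every joint distribution of demands, lead times and signals, the budget-adjusting policy, with suitable parameters, is feasible with probability one and has expected cost at most*
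$$(1+\epsilon)\,opt+\frac1n .$$
*It can be executed on-line with $\exp\big(O(\epsilon^{-2}\log^{4d^2+2d}n)\big)$ operations and simulator calls.*

**Proof :** Take $C^\circ=C$. Since $S^*_{j,t}-C_{j,t}=I^*_{j,t}-\sum_iA_{ji}B^*_{i,t}$, the expression in brackets in Lemma 5.1 is at most
$$\sum_{j,t}h_{j,t}I^*_{j,t}+\sum_{i,t}(p_{i,t}+2H_{i,t})B^*_{i,t}\le3\,\mathcal C(Y^*).$$
Run the scheme with $\epsilon/3$ in place of $\epsilon$, and let $1/\zeta$ be a large constant power of $n$. Since $\alpha$ is polylogarithmic in $1/\zeta$, the last term in Lemma 5.1 is then at most $1/(2n)$. Taking the infimum over $Y^*$ gives the bound $(1+\epsilon)\,opt+1/(2n)$ for accurate estimates.

With $m=2d$ and $\Lambda=O(\log n)$, the depth is
$$q=R\cdot O(\Lambda^{m(m-1)})=O(\epsilon^{-2}\log^{m^2+m-1}n).$$
Every round names $n^{O(1)}$ variables, each bounded by $n^{O(1)}$ and computable in $n^{O(1)}$ operations. Lemma 2.1 therefore gives the running time.

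Whatever the estimates are, the policy is feasible and its cost is at most $n^{O(1)}$. We choose $M=n^{O(1)}$ in Lemma 2.1 large enough that the failure event adds at most $1/(2n)$ to the expected cost. ■

Two remarks are in order. First, $n$ may be replaced by any larger number. The guarantee is thus purely multiplicative whenever $opt$ is at least an inverse polynomial in the size.

Second, Lemma 5.1 does not need $p\ge H$, and it allows any reference plan. One may take $C^\circ$ to be the arrivals under just-in-time ordering with hindsight. Then $\epsilon$ multiplies only the back orders of the optimal policy and its deviation from that plan. It does not multiply the unavoidable cost of stock in transit.

## 6 Two Bad Examples

Our scheme differs from dual balancing in that it simulates how information will evolve. Like dual balancing, it assumes that orders do not cross. In this section we show that neither feature can simply be removed.

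### 6.1 Policies Based on Forecasts

Call a policy *forecast-based* if its decisions depend only on the network data, past demands, the conditional joint distributions of future demands received so far, and its own random bits. The dual-balancing policy of [12] is of this kind.

**Theorem 6.1** *For every $k\ge2$ and every forecast-based policy, there is a system with one warehouse, $k$ retailers, three periods and stationary costs in which the policy has expected cost at least $(k/8)\,opt$, and $opt>0$.*

**Proof :** All lead times equal 1. The echelon holding rate is 1 at the warehouse and 0 at the retailers, and $p=k^2$. A single unit of demand occurs in period 3, at a uniformly random retailer. In the first instance this retailer is announced at the beginning of period 2. In the second it is not announced.

The forecasts in period 1 are the same in both instances. So the first warehouse order $Q$ has the same distribution in both.

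In the first instance $opt=1$, and the policy pays at least $Q$ in period 2. If $\Pr(Q\ge k/2)\ge1/2$, its expected cost is at least $k/4$.

In the second instance $0<opt\le2k$, since one can send a unit to each retailer. Given $Q$, the expected number of back orders is at least $1-Q/k$. If $\Pr(Q<k/2)\ge1/2$, the expected cost of the policy is at least $k^2/4$. ■

### 6.2 Order Crossing

We now consider one item at one location, with arbitrary exogenous lead times. The policy has access to their distribution, and to that of the signals, through the simulator. The construction resembles a recursive secret-sharing scheme: two continuations of a history may reveal the correct decision, but one continuation reveals nothing.

**Theorem 6.2** *Let $k\ge4$ and $T=k^3+1$. For every policy that makes fewer than $2^{k-1}$ simulator calls, there is an instance with crossing orders, $h=p=1$ and one unit of deterministic demand, such that $opt=0$ and the policy has expected cost at least $1/(32T)$.*

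**Proof :** The demand occurs in period $T$. A random set of the orders arrives in period $T$, and all other orders arrive after the horizon. The cost is the absolute difference between 1 and the quantity that arrives.

*The instances.* Divide the first $k^3$ periods into $k$ blocks. Index the periods of each block by the pairs $(a,b)\in\mathbb Z_k^2$. At the beginning of each block we observe an independent signal, uniform over $k2^k$ values. The sequences of $l$ signals are the nodes at level $l$ of a forest.

An instance is specified by a table, which we draw at random. Each node $v$ has an independent uniform pair $(J_v,K_v)\in\mathbb Z_k^2$. Each child $w$ of $v$ has a vector $r_w\in\mathbb Z_k^k$. Its coordinate $J_v$ equals $J_w-K_v$, and its other coordinates are independent and uniform.

Write $J_l,K_l,r_l$ for the values at the realized node of level $l$. The set of arriving orders is chosen uniformly from the following $k^2+1$ *tests*:

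- for $l\le k$, all periods of block $l$;
- for $l<k$ and $c\in\mathbb Z_k$, the periods $(a,b)$ of block $l$ with $b+r_{l+1}(a)=c$, together with the periods $(a,b)$ of block $l+1$ with $a\ne c$;
- the periods $(a,b)$ of block $k$ with $a=J_k$.

In period $T$ we observe the test, the vectors $r_2,\dots,r_k$, and $J_k$.

For a fixed table, the signals determine $(J_l,K_l)$ at the beginning of block $l$. Ordering one unit in period $(J_l,K_l)$ of each block puts exactly one unit in every test. Hence $opt=0$.

*The policy does not learn $J_1$.* Fix the policy's random bits, the signals and tests drawn by the simulator, and the first real signal. Consider a possible transcript of the calls made by the end of block 1. They explore a union of fewer than $2^{k-1}$ paths of the forest, each reaching level $k$.

For an explored node $v$, let $\mu_v(j)$ be the probability, given $J_v=j$, that the table agrees with what the transcript reports about the subtree of $v$. If $v$ is not a leaf, then
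$$\mu_v(j)=\frac1k\sum_{b\in\mathbb Z_k}\ \prod_{w}k^{-k}\mu_w\big(b+r_w(j)\big),$$
where the product is over the explored children of $v$.

If at most one of the functions $\mu_w$ is nonconstant, the sum over $b$ does not depend on $j$. By induction, $\mu_v$ can be nonconstant at a node of level 1 only if at least $2^{k-1}$ leaves below it are explored. So $J_1$ is uniform given the transcript, and is independent of the orders in block 1.

*The mistake persists.* Let $O_l$ be the total quantity ordered in block $l$. Let $W_l$ be the part ordered in periods $(a,b)$ with $a\ne J_l$. We measure the error of a test by the expected absolute difference between 1 and the quantity that it contains. Let $e_l$ be the error of the first kind of test for block $l$. Let $e'_l$ be the sum of the errors of the second kind for block $l$, and let $e'_k$ be the error of the last test. The previous paragraph gives
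$$E[W_1]=(1-1/k)\,E[O_1]\ge1-2/k-e_1 .$$

With probability at least $1-1/k$, the real signal of block $l+1$ leads to a node that was unexplored at the end of block $l$. In that case, for each $a\ne J_l$, the value $J_{l+1}-r_{l+1}(a)$ is uniform and independent of the earlier orders. Consequently, the expected quantity of block $l$ in the test with $c=J_{l+1}$ is at most $E[O_l-W_l]+(2/k)E[W_l]$. The quantity of block $l+1$ in that test is $W_{l+1}$. Hence
$$E[W_{l+1}]\ge(1-2/k)\,E[W_l]-e_l-e'_l .$$

The two tests confined to block $k$ give $E[W_k]\le e_k+e'_k$. Combining these inequalities,
$$2\sum_{l=1}^k(e_l+e'_l)\ge(1-2/k)^k\ge\frac1{16}.$$
The expected cost is the average error of the $k^2+1$ tests, so it is at least $1/(32T)$. This holds on average over tables, and therefore for some table. ■

Taking $n=64T$, Theorem 6.2 shows that the guarantee of Theorem 5.2 requires $2^{\Omega(T^{1/3})}$ calls when orders may cross. The same is true if $1+\epsilon$ is replaced by any finite factor.

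## 7 Conclusions

We have shown that supply networks with a fixed number of echelons admit a quasi-polynomial approximation scheme, for any number of items and under arbitrary demand correlation. The guarantee requires linear costs, bounded demands, non-crossing lead times, and backlogging penalties at least as large as holding rates. It includes an inverse-polynomial additive term. We have also shown that forecasts alone do not suffice once stock is shared, and that order crossing makes even the single-item problem exponentially hard in the simulator model.

Several questions remain open. We do not know whether a one-warehouse multi-retailer system with correlated demands admits a constant guarantee in polynomial time. Our running time deteriorates quickly with the number of echelons, and it would be interesting to know whether this is necessary. For explicit packing and covering programs, polylogarithmically many rounds are classical [14]; hinge systems with many layers seem to need a new idea.

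Finally, Theorem 6.2 relies on correlated lead times. Crossing with independent lead times is a natural next case. So are networks with fixed ordering costs, where even deterministic problems require different methods [7, 10].
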